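# Decentralized Continuous DR-Submodular Maximization with $\tilde{\mathcal O}(d/\epsilon^{1/8})$ Bits per Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits a network must exchange to maximize an average of monotone continuous DR-submodular functions over a compact convex set in $\mathbb R^d$. The gradient tracking methods of Xie et al. (2019) reach the ratio $1-1/e$, up to additive error $\epsilon$, by sending $\tilde{\mathcal O}(d/\epsilon)$ real numbers over every link. We reach the same value in expectation with $\tilde{\mathcal O}(d/\epsilon^{1/8})$ bits per link, using exact or stochastic gradients. Without smoothness, $\tilde{\mathcal O}(d\min\{d,1/\epsilon\}^{1/4})$ bits suffice. For constraints with few coupling inequalities, and for coverage objectives under any convex constraint, the cost is $\tilde{\mathcal O}(d)$, which is optimal up to logarithmic factors.

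## 1 Introduction

Each node $i$ of a connected network holds a monotone continuous DR-submodular function $F_i$. The nodes must agree on an approximate solution of

$$\max_{x\in\mathcal C}F(x),\qquad F=\frac1n\sum_{i=1}^nF_i,\tag{1}$$

where $\mathcal C\subset\mathbb R^d_+$ is compact and convex. Let $x^*$ be a maximizer.

Xie et al. (2019) proved that their methods DeGTFW and DeSGTFW reach $(1-1/e)F(x^*)-\epsilon$ in $\mathcal O(1/\epsilon)$ and $\tilde{\mathcal O}(1/\epsilon)$ rounds, with exact and stochastic gradients respectively. Every round sends $d$-dimensional vectors. The traffic per link, which is the cost their experiments measure, is therefore of order $d/\epsilon$.

We reduce this traffic with a method called Decentralized Scalar Probing (DeSP) and a two-stage variant, DeSP+. An iteration communicates only two scalars. Our contributions are the following.

1. For smooth objectives and any $\mathcal C$, DeSP+ sends $\tilde{\mathcal O}(d/\epsilon^{1/8})$ bits per link. The bound does not depend on the spectral gap of the network, and gradient noise enters only through logarithms.
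2. Without smoothness, DeSP attains the ratio $1-1/e-\theta$ with $\tilde{\mathcal O}(d\min\{m,1/\theta\}^{1/4})$ bits per link. Here $m\le d$ is the coupling rank of $\mathcal C$, defined in Section 3. For coverage objectives the cost is $\tilde{\mathcal O}(d)$ for every $\mathcal C$.
3. We show that $\Omega(d)$ bits per node are necessary. DeSP is thus nearly optimal when $m=\mathcal O(1)$, which includes both experimental problems of Xie et al.

The improvement concerns total communication. Our methods are randomized and are not projection-free. They use polynomially many gradient evaluations and rounds, but more of both than DeGTFW uses when messages may be arbitrarily long. Local computation on public data is treated as exact and is not charged.

## 2 Related Work

**Submodular Set Function Maximization.** Continuous greedy attains the ratio $1-1/e$ (Calinescu et al., 2011). Nearly linear query counts are known for cardinality constraints (Mirzasoleiman et al., 2015) and partition constraints (Ganz Rozenman et al., 2026). A value query is one network average, so nearly linear traffic is implicit in these discrete cases. Those methods rely on single-element moves, which a general convex set does not allow.

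**Continuous Submodular Maximization.** Bian et al. (2017) obtained the $\mathcal O(1/\epsilon)$ Frank–Wolfe rate. We borrow three devices from the submodular literature: binary splitting of coordinates (Ene and Nguyen, 2016), the unused budget of measured continuous greedy (Feldman et al., 2011), and averaging along a ray (Filmus and Ward, 2014; Zhang et al., 2022).

**Distributed Submodular Maximization.** Mokhtari et al. (2018) introduced the decentralized problem. After Xie et al., Gao et al. (2021) lowered the sample complexity to $\mathcal O(1/\epsilon^2)$. Wan et al. (2026) and Lu et al. (2026) study online regret. All these methods exchange full vectors. Rafiey (2024) uses sparse client messages under a bounded-heterogeneity assumption, which we do not need.

**Optimization from Scalar Measurements.** Yue et al. (2023) relate the cost of communicating shared random projections to the trace of the Hessian. Sampling in the local metric of a barrier is due to Abernethy et al. (2008). Our lookahead follows accelerated random search (Nesterov and Spokoiny, 2017) and linear coupling (Allen-Zhu and Orecchia, 2017). The main new step is Lemma 6: in a suitable moving metric, the unused budget pays for the curvature cost of a random feasible step.

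Table 1: Traffic per link for the value $(1-1/e)F(x^*)-\epsilon$.

| Algorithm | Gradients | Condition | Traffic |
|---|---|---|---|
| DeCG (Mokhtari et al.) | exact | smooth, down-closed | $\mathcal O(d/\epsilon^2)$ reals |
| DeGTFW (Xie et al.) | exact | smooth | $\mathcal O(d/\epsilon)$ reals |
| DeSGTFW (Xie et al.) | stochastic | smooth | $\tilde{\mathcal O}(d/\epsilon)$ reals |
| DeSP+ | either | smooth | $\tilde{\mathcal O}(d/\epsilon^{1/8})$ bits |
| DeSP | either | none | $\tilde{\mathcal O}(d\min\{m,1/\epsilon\}^{1/4})$ bits |
| DeSP | either | coverage | $\tilde{\mathcal O}(d)$ bits |

## 3 Notations and Preliminaries

Vector inequalities, the product $\circ$ and the minimum $\wedge$ are coordinatewise. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines. The Bregman divergence of $B$ is $\mathcal D_B(y,v)=B(y)-B(v)-\langle\nabla B(v),y-v\rangle$.

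**DR-submodularity.** Each $F_i$ is nonnegative and continuously differentiable on a box $\mathcal X\supseteq\mathcal C$ with lower corner $0$. It satisfies $\nabla F_i(x)\ge\nabla F_i(x')\ge0$ whenever $x\le x'$. A *coverage objective* is a nonnegative combination of functions $1-\prod_{k\in I}(1-x_k)$ on $[0,1]^d$. The multilinear extension of facility location is an example.

**Network Model.** All nodes know $\mathcal C$. A rooted spanning tree is fixed in advance. An average is computed by adding integers up the tree and broadcasting the sum. We count all bits sent over a link. As usual, timing carries no information.

**Coupling Rank.** The set $\mathcal C$ has coupling rank at most $m\ge1$ if the coordinates split into blocks $I$ such that

$$\mathcal C=\{0\le x\le\bar u:\ M_Ix_I\in\mathcal K_I\text{ for all blocks }I\},$$

where $\bar u\in\mathcal X$, each $\mathcal K_I$ is compact and convex, and $M_I$ has at most $\min\{m,|I|\}$ rows. Every $\mathcal C$ has $m\le d$. Cardinality, knapsack and partition constraints have $m=1$.

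**Poisson Extension.** Let $f$ be monotone and submodular on $[N]$, with $f(\emptyset)=0$. Write $f(j|S)=f(S\cup\{j\})-f(S)$. For $p\ge0$, let $S_p$ be the support of independent Poisson variables with means $p_j$. Define

$$\Phi(p)=\mathbb Ef(S_p),\qquad g=\nabla\Phi,\qquad A_{jj'}(S)=f(j|S)-f(j|S\cup\{j'\}).$$

Differentiation gives $g_j(p)=\mathbb EA_{jj}(S_p)$ and $\bar A(p):=-\nabla^2\Phi(p)=\mathbb EA(S_p)$. The matrix $A(S)$ is symmetric. Monotonicity and submodularity give

$$0\le A_{jj'}\le\sqrt{A_{jj}A_{j'j'}},\qquad \langle g(p),\mathbf 1_O\rangle\ge f(O)-\Phi(p)\quad(O\subseteq[N]).\tag{2}$$

**Barriers.** We use the following facts. The first two are standard (Nesterov and Nemirovskii, 1994).

- **(B1)** If $B$ is self-concordant and $\varrho=\|\nabla^2B(v)^{1/2}(v'-v)\|<1$, then $(1-\varrho)^2\nabla^2B(v)\preceq\nabla^2B(v')\preceq(1-\varrho)^{-2}\nabla^2B(v)$. If its domain is bounded and $B$ diverges at the boundary, its conjugate is self-concordant on the whole space.
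- **(B2)** A self-concordant barrier with parameter $\vartheta$ satisfies $\langle\nabla B(v),y-v\rangle\le\vartheta$ and $B((1-\mu)y+\mu v)\le B(v)+\vartheta\log(1/\mu)$ for $y$ in the closed domain. Parameters add under sums and are preserved by affine substitution.
- **(B3)** The entropic barrier of a convex body $\mathcal K\subset\mathbb R^k$ is the conjugate of $z\mapsto\log\int_{\mathcal K}e^{\langle z,x\rangle}dx$. It is a self-concordant barrier with parameter $k$ (Bubeck and Eldan, 2019; Chewi, 2021). With $H=\nabla^2B(v)$, it satisfies
$$\|H^{-1/2}\nabla^3B(v)[h]H^{-1/2}\|_F\le C\sqrt{\log(k+1)}\,\|H^{1/2}h\|.\tag{3}$$
This combines Laddha et al. (2020, Lemma 1.6) with Klartag (2023, Theorem 1.2).

## 4 DeSP and DeSP+ Algorithms

**Assumption 1.** $\|x\|\le R$ on $\mathcal C$, and $\|\nabla F_i(0)\|\le G$ for all $i$.

**Assumption 2.** At any point of $\mathcal X$, node $i$ can draw independent unbiased estimates of $\nabla F_i$ with variance at most $\sigma^2$. Exact gradients correspond to $\sigma=0$.

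Fix $0<\epsilon\le GR$ and $0<\theta\le1/4$. For a large absolute constant $\Lambda_0$, put

$$\Lambda=\Lambda_0+\log\frac{nd(G+\sigma)R}{\theta\epsilon}.$$

The notation $\tilde{\mathcal O}$ hides powers of $\Lambda$. We may assume $\bar u\le R\mathbf 1$, and we extend $F_i$ from $[0,\bar u]$ to the orthant as $F_i(x\wedge\bar u)$.

Both methods work on a lifted problem. Let $l=\lceil\log_2(8\sqrt dGR/\epsilon)\rceil$. Split coordinate $k$ into $l+1$ elements, of sizes $\bar u_k2^{-1},\dots,\bar u_k2^{-l},\bar u_k2^{-l}$. There are $N=d(l+1)=\mathcal O(d\Lambda)$ elements. Element $j$ has size $u_j$ and coordinate $k(j)$. Put $Uv=\sum_ju_jv_je_{k(j)}$.

For a base point $x_{\rm b}\in[0,\bar u]$, define

$$f_i(S)=F_i(x_{\rm b}+U\mathbf 1_S)-F_i(x_{\rm b}),\qquad f=\frac1n\sum_if_i.$$

Replace each $\mathcal K_I$ by a closed neighborhood $\mathcal K_I'$, and let

$$P=\{v\in[0,1]^N:M_I(Uv)_I\in\mathcal K'_I\text{ for all }I\}.$$

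This set has nonempty interior. By compactness, we can take the neighborhoods so small that every point of $UP$ is within $\epsilon/(8G)$ of $\mathcal C$.

Let $B_0(v)$ be $-\sum_j\log(v_j(1-v_j))$ plus the entropic barriers of the $\mathcal K_I'$, evaluated at $M_I(Uv)_I$. Its parameter is at most $3N$. Denote its minimizer by $v^\circ$.

### 4.1 Decentralized Scalar Probing

The parameters are

$$K=\lceil20\Lambda\rceil,\quad \mu=\frac{\theta}{4K},\quad \rho=\max\{2,\min\{m,1/\mu\}^{1/4}\},$$
$$\kappa=\frac{c_1}\Lambda,\quad T=\lceil C_1\rho N\Lambda^4\rceil,\quad\lambda_0=\epsilon e^{-2\Lambda}.$$

For a coverage objective with $x_{\rm b}=0$, take $\rho=2$ instead. We choose $c_1$ small, then $C_1$ large, then $\Lambda_0$ large. The unnumbered constants do not depend on these three.

DeSP runs in phases. A phase starts from an intensity vector $p^0$. Its state consists of a clock $\tau\le1$, a history $\mathsf v:[0,\tau]\to\operatorname{int}P$, and a current direction $v\in\operatorname{int}P$. For $s\in[0,1]$ define

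$$t_s(\tau)=\log(1+s\tau),\quad h_s(\tau)=\frac{s\tau}{\rho(1+s\tau)},\quad z^s=\int_0^\tau\mathsf v\;d(t_s-h_s),$$
$$x^s=z^s+h_sv,\qquad p^s=p^0+x^s\circ(\mathbf 1+z^s/4).$$

Thus $x^s$ is a greedy path followed by a short lookahead along $v$. The factor $\mathbf 1+z^s/4$ reclaims part of the budget that Poisson sampling wastes on repeated elements.

Put $\bar z=\int_0^\tau\mathsf v(\tau')d\tau'$ and $\bar x=\bar z+\tau v/\rho$. The moving regularizer is

$$b(v')=-\rho\sum_j\int_0^1\log\big(v'_j+\omega\rho\bar z_j/\tau\big)d\omega,\qquad \partial_j^2b(v')=\frac1{v_j'(\bar z_j/\tau+v_j'/\rho)}.\tag{4}$$

Let $B=B_0+b$ and $H=\nabla^2B(v)$. Finally, define

$$q=\frac\tau\rho\int_0^1s(\mathbf 1+z^s/4)\circ g(p^s)\,ds,\qquad \chi=H^{-1/2}\Big(q-\frac\lambda\rho\nabla b(v)\Big),$$
$$a=\rho\langle q,v\rangle,\qquad\Gamma=\tau\int_0^1s^2\langle g(p^s),v\circ\bar x\rangle ds,\qquad\pi_j=\frac{\tau v_j}{\bar x_j}\le\rho,\qquad\nu=N+\sum_j\pi_j.$$

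**Algorithm 1: DeSP.** The input is a base point $x_{\rm b}$ and a horizon $\bar t\in[1/2,1]$.

1. Set $p=w=0$, $t=\bar t$ and $\lambda=\lambda_0$.
2. Repeat the following phase $K$ times.
   - Set $p^0=p$, $\tau=\mu t$, $v=v^\circ$ and $\mathsf v\equiv v^\circ$.
   - While $\tau<t/2$, for at most $T$ iterations:
     - Draw $\phi$ uniformly from $[0,1]$. Let $\Sigma$ be the least element of $\{2^{k+\phi}:k\in\mathbb Z\}$ that is at least $\Gamma+\mu a+\lambda\nu$.
     - Draw $(\xi,\zeta)$ uniformly from the unit sphere of $\mathbb R^N\times\mathbb R$. Set
     $$r=\sqrt{\lambda\Sigma/\rho},\qquad\alpha=\kappa\sqrt{\lambda N/(\rho\Sigma)},\qquad\eta=\lambda\alpha|\zeta|/(\rho r).$$
     - If $|\langle\chi,\xi\rangle|>r|\zeta|$, **probe**: set $\delta=\alpha\operatorname{sign}(\langle\chi,\xi\rangle)\xi$ and $v\leftarrow(\nabla B)^{-1}(\nabla B(v)+H^{1/2}\delta)$.
     - Otherwise **advance**: set $\tau\leftarrow(1+\eta)\tau$ and extend the history by the constant $v$.
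   - If still $\tau<t/2$, call the phase a *timeout* and double $\lambda$.
   - Draw $s$ uniformly from $[0,1]$. Set $p\leftarrow p^s$, $w\leftarrow w+x^s$ and $t\leftarrow t-t_s$.
3. Set $w\leftarrow w+tv^\circ$ and return $(p,w)$.

All nodes keep the same state. The local functions enter an iteration only through two averages, $\Gamma+\mu a$ and $\langle q,H^{-1/2}\xi\rangle$. To solve (1), take $x_{\rm b}=0$ and $\bar t=1$, and output the projection $\hat x$ of $Uw$ onto $\mathcal C$.

### 4.2 Two-Stage Decentralized Scalar Probing

**Assumption 3.** $\nabla F$ is $L$-Lipschitz on $\mathcal X$. Increasing $L$ if necessary, $LR^2\ge\epsilon$.

Set $\theta=\sqrt{\epsilon/(C_2lLR^2)}$ for a large absolute constant $C_2$. Intersect $P$ with $\{\sum_ju_j^2v_j\le2R^2\}$. Treat the result as a single block with $m=N$, using its own entropic barrier in $B_0$.

**Algorithm 2: DeSP+.**

1. Run DeSP from $0$ with horizon $1/2$. Let $(p,w)$ be its output and put $x=Uw$.
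2. For each $\gamma\in\{0,\,1-1000\theta,\,1\}$, run DeSP from $\gamma x$ with horizon $1-\gamma/2$, obtaining $w^{(\gamma)}$. For $\gamma=2$, set $w^{(2)}=0$.
3. Project the four points $U(\gamma w+w^{(\gamma)})$ onto $\mathcal C$. Output the one with the largest estimated value.

## 5 Convergence Analysis

We begin with lemmas shared by both methods. All proofs are in the Appendix. Let

$$f^*=\max\{f(O):\mathbf 1_O\le y^*\text{ for some }y^*\in P\}.$$

Fix a maximizing $y^*$, and put $y=(1-\mu)y^*+\mu v^\circ$ and $V=(1-\mu)f^*$. By (2),

$$\langle g(p),y\rangle\ge V-\Phi(p)\qquad\text{for all }p\ge0.\tag{5}$$

**Lemma 1.** *The function $f$ is monotone and submodular with marginals at most $GR$. In the coverage case, $A(S)\succeq0$ for all $S$. Moreover $f^*\ge F(x^*)-F(x_{\rm b})-\epsilon/8$. The output of DeSP satisfies $w\in\bar tP$ and*
$$\Phi(p)\le F\big(x_{\rm b}+U(w-w\circ w/20)\big)-F(x_{\rm b}).$$

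Call a set function with $f(\emptyset)=0$ *admissible* if it has the properties in the first two sentences of Lemma 1. Lemmas 2–8 hold for every admissible $f$.

**Lemma 2.** *In every state, $x^s\ge s\bar x/4$ and $\tau\int_0^1s^2v^\top\bar A(p^s)\bar x\,ds\le16a$.*

**Lemma 3.** *The function $B$ is self-concordant and satisfies (3) with coefficient $C\sqrt\Lambda$. Every $v'\in P$ has $\sum_jv'_j/v^\circ_j\le3N$. In every state,*
$$\|H^{-1/2}\nabla b(v)\|^2\le\rho N,\qquad b(y)-b(v)\le C\Lambda\nu.$$
*At the start of a phase, $\mathcal D_B(y,v^\circ)\le CN\Lambda$.*

### 5.1 Analysis of DeSP

We first analyze the algorithm with exact averages and shared randomness. Define

$$\Psi=\int_0^1(1+s\tau)(\Phi(p^s)-V)ds,\qquad\bar a=\tau\int_0^1s(V-\Phi(p^s))ds.$$

Then $\nabla_v\Psi=q$. Also $\bar a\le\tau V$, and (5) gives $\bar a\le\rho\langle q,y\rangle$. We write $\Delta$ for the change in one iteration. Since $\Sigma\ge\lambda N$, we always have $\alpha\le\kappa$ and $\eta\le\kappa/\rho$.

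**Lemma 4.** *An advance satisfies $\Delta\Psi\ge\eta(a-\bar a+\Gamma/32)-4\eta^2\nu\Gamma$.*

For a probe with vector $\delta$, write $Y(\delta)=H^{1/2}\Delta v$, and let $J(\delta)$ be the Jacobian of $Y$. In the next two lemmas, $\delta$ has any rotation-invariant law on the ball of radius $\alpha$.

**Lemma 5.** *On this ball, $\|Y\|\le2\alpha$ and $\|J\|\le2$. For every unit vector $e$ and symmetric matrix $Z$,*
$$\mathbb E\langle e,Y-\delta\rangle^2\le\frac{C\Lambda\alpha^4}N,\qquad \mathbb E|Y^\top ZY|\le\frac{C\alpha^2}N\Big(\|Z\|_F+\sup_{\|\delta'\|\le\alpha}|\operatorname{tr}(ZJ(\delta')^2)|\Big).$$

**Lemma 6.** *A probe with vector $\delta$ satisfies $\mathbb E\big(\langle q,\Delta v\rangle-\Delta\Psi\big)_+\le C\alpha^2\Sigma/N$.*

The fourth root in our bounds comes from this lemma. Its curvature term has size $\rho^{-2}\sqrt{\Gamma a}\le\Gamma+\rho^{-4}a$, and advances earn a multiple of $\Gamma$ back.

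Let $\Omega=N\log\tau+\sum_j\log\bar z_j$. For a suitable absolute constant $C_0$, define

$$\mathcal L=(1+\mu)\Psi+\mu V\tau-\lambda\mathcal D_B(y,v)+C_0\Lambda\lambda\Omega.$$

**Lemma 7 (ascent lemma).** *Conditionally on the past, every iteration has $\mathbb E\Delta\mathcal L\ge c\kappa\lambda/\rho$.*

**Lemma 8.** *With exact averages, $\mathbb E\Phi(p)\ge(1-e^{-\bar t}-\theta)f^*-\epsilon/4$.*

**Lemma 9.** *Under Assumptions 1 and 2, DeSP can be implemented without shared randomness so that Lemma 8 holds with $\epsilon/2$ in place of $\epsilon/4$. It sends $\mathcal O(\rho d\Lambda^7)$ bits per link and makes $e^{\mathcal O(\Lambda)}$ gradient calls per node.*

**Theorem 1.** *Under Assumptions 1 and 2, all nodes of DeSP output the same $\hat x\in\mathcal C$, and*
$$\mathbb EF(\hat x)\ge F(0)+\Big(1-\frac1e-\theta\Big)(F(x^*)-F(0))-\epsilon.$$
*Each link carries $\mathcal O(d\min\{m,1/\theta\}^{1/4}\Lambda^8)$ bits. For a coverage objective, each link carries $\mathcal O(d\Lambda^7)$ bits.*

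Taking $\theta=\epsilon/(4GR)$ gives expected value at least $(1-1/e)F(x^*)-2\epsilon$ with $\tilde{\mathcal O}(d\min\{m,GR/\epsilon\}^{1/4})$ bits per link. This never exceeds $\tilde{\mathcal O}(d^{5/4})$.

### 5.2 Analysis of DeSP+

**Theorem 2.** *Under Assumptions 1–3, all nodes of DeSP+ output the same $\hat x\in\mathcal C$, and*
$$\mathbb EF(\hat x)\ge(1-1/e)F(x^*)-3\epsilon.$$
*Each link carries $\tilde{\mathcal O}\big(d(LR^2/\epsilon)^{1/8}\big)$ bits.*

### 5.3 A Lower Bound

**Theorem 3.** *Suppose that every node must output a feasible point of expected value at least $F(x^*)/2$. Then $n-1$ of the nodes must each receive $\Omega(d)$ bits in the worst case. This holds for linear objectives and a cardinality constraint, even with shared randomness.*

DeSP uses only $n-1$ links. Its total traffic is therefore optimal up to powers of $\Lambda$, both for bounded coupling rank and for coverage objectives.

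## 6 Conclusion

We lowered the traffic needed for the ratio $1-1/e$ from $\tilde{\mathcal O}(d/\epsilon)$ reals to $\tilde{\mathcal O}(d/\epsilon^{1/8})$ bits per link, and to a nearly optimal $\tilde{\mathcal O}(d)$ in two common settings. It remains open whether $\tilde{\mathcal O}(d)$ bits suffice for every objective and every convex set.

## References

Abernethy, J., Hazan, E., and Rakhlin, A. (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.

Allen-Zhu, Z. and Orecchia, L. (2017). Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*.

Bian, A., Mirzasoleiman, B., Buhmann, J., and Krause, A. (2017). Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*.

Bubeck, S. and Eldan, R. (2019). The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.*, 44(1).

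Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6).

Chewi, S. (2021). The entropic barrier is $n$-self-concordant. arXiv:2112.10947.

Ene, A. and Nguyen, H. (2016). A reduction for optimizing lattice submodular functions with diminishing returns. arXiv preprint.

Feldman, M., Naor, J., and Schwartz, R. (2011). A unified continuous greedy algorithm for submodular maximization. *FOCS*.

Filmus, Y. and Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 43(2).

Ganz Rozenman, A., Kulik, A., Schwartz, R., and Singh, M. (2026). A Poisson process for submodular maximization. arXiv:2605.03071.

Gao, H., Xu, H., and Vucetic, S. (2021). Sample efficient decentralized stochastic Frank-Wolfe methods for continuous DR-submodular maximization. *IJCAI*.

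Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. arXiv:2303.14938.

Laddha, A., Lee, Y. T., and Vempala, S. (2020). Strong self-concordance and sampling. *STOC*; arXiv:1911.05656.

Lu, Y., Pedramfar, M., and Aggarwal, V. (2026). Dec-BFTRL. arXiv:2608.30271.

Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A., Vondrák, J., and Krause, A. (2015). Lazier than lazy greedy. *AAAI*.

Mokhtari, A., Hassani, H., and Karbasi, A. (2018). Decentralized submodular maximization: Bridging discrete and continuous settings. *ICML*.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17.

Newman, I. (1991). Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 39(2).

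Rafiey, A. (2024). Decomposable submodular maximization in federated setting. arXiv:2402.00138.

Wan, Y., Shen, Y., Yu, D., Xue, B., and Song, M. (2026). Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502.

Xie, J., Zhang, C., Shen, Z., Mi, C., and Qian, H. (2019). Decentralized gradient tracking for continuous DR-submodular maximization. *AISTATS*.

Yue, P., et al. (2023). CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv preprint.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. (2022). Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*.

## Appendix

We use the elementary bounds $\log N\le2\Lambda$, $\log(1/\mu)\le2\Lambda$, $\rho\le N$ and $NGR\le\lambda_0e^{5\Lambda}$.

### A.1 Proof of Lemma 1

The right partial derivatives of the extended $F_i$ lie in $[0,G]$ and are nonincreasing. For $j\notin S$,

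$$f_i(j|S)=u_j\int_0^1\partial_{k(j)}F_i(x_{\rm b}+U\mathbf 1_S+\omega u_je_{k(j)})\,d\omega.\tag{6}$$

This proves the first claim.

For a coverage term $1-\prod_{k\in I}(1-x_k)$, form a random set $\mathcal R$ as follows. Independently for each $k\in I$, pick at most one element of coordinate $k$, choosing $j$ with probability $u_j$. The lifted term is $\Pr(\mathcal R\cap S\ne\emptyset)$. Its matrix $A(S)$ equals $\mathbb E[\mathbf 1_{\mathcal R}\mathbf 1_{\mathcal R}^\top;\ \mathcal R\cap S=\emptyset]\succeq0$.

Binary expansion writes $x^*=Uy'$, where $y'\in[0,1]^N$ is integral except at the last element of each coordinate. We have $\sum_ju_j^2y'_j\le R^2+dR^24^{-l}<2R^2$. So $y'\in P$ for both methods, and the extra constraint of DeSP+ leaves a nonempty interior. For $O=\{j:y'_j=1\}$ we have $\|x^*-U\mathbf 1_O\|\le\sqrt dR2^{-l}\le\epsilon/(8G)$. Monotonicity now gives the bound on $f^*$.

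By construction $x^s\in t_sP$, and $t_s<t$ because $\tau\le t$. Hence $w\in\bar tP$. Each phase has $z^s\le x^s\le w$, so $p\le w\circ(\mathbf 1+w/4)$. For $\omega\in[0,1]$,

$$e^{-\omega-\omega^2/4}\ge e^{-\omega-\omega^2/2}(1+\omega^2/4)\ge1-\omega+\omega^2/20.$$

Thus $\mathbb E\mathbf 1_{S_p}\le w-w\circ w/20$. The coordinates of $U\mathbf 1_{S_p}$ are independent, and $F$ is concave in each coordinate. Jensen's inequality and monotonicity finish the proof. ∎

### A.2 Proof of Lemma 2

For $s,\tau\le1$ and $\rho\ge2$,

$$\partial_\tau(t_s-h_s)=\frac s{1+s\tau}\Big(1-\frac1{\rho(1+s\tau)}\Big)\ge\frac{\partial_\tau t_s}2\ge\frac s4,\tag{7}$$
$$\partial_s\partial_\tau(t_s-h_s)=\frac1{(1+s\tau)^2}-\frac{1-s\tau}{\rho(1+s\tau)^3}\ge\frac18.$$

Also $h_s\ge s\tau/(2\rho)$ and $\partial_sh_s\ge\tau/(4\rho)$. Therefore $x^s\ge s\bar x/4$ and $\partial_sp^s\ge\partial_sx^s\ge\bar x/8$.

Since $\bar A$ is entrywise nonnegative, $v^\top\bar A(p^s)\bar x\le-8\partial_s\langle g(p^s),v\rangle$. Multiply by $\tau s^2$ and integrate by parts. The boundary term is nonpositive, so the integral is at most $16\tau\int_0^1s\langle g(p^s),v\rangle ds\le16a$. ∎

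### A.3 Proof of Lemma 3

By (4), $|\partial_j^3b|\le2\partial_j^2b/v_j$. Thus $-\log v_j$ plus the $j$-th term of $b$ is self-concordant, and so is $B$. A separable self-concordant function satisfies (3) with coefficient $2$.

The rest of $B$ is the entropic barrier of $\prod_I\mathcal K'_I$, composed with a linear map. Both parts have Hessians dominated by $H$. Normalizing by $H$ therefore multiplies the matrix in (3) on both sides by contractions. Adding the two bounds proves the first claim.

Apply (B2) to $B_0+\sum_j\log v_j$, which has parameter at most $2N$. Since $\nabla B_0(v^\circ)=0$, this gives $\sum_j(v'_j/v^\circ_j-1)\le2N$.

Cauchy–Schwarz in (4) gives $(\partial_jb)^2\le\rho\,\partial_j^2b$. As $H\succeq\nabla^2b$, the gradient bound follows.

Put $\gamma_j=\rho\bar z_j/\tau$, so that $\pi_j=\rho v_j/(v_j+\gamma_j)$. Coordinate $j$ contributes

$$\rho\int_0^1\log\frac{v_j+\omega\gamma_j}{y_j+\omega\gamma_j}\,d\omega$$

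to $b(y)-b(v)$. If $v_j\ge\gamma_j$, then $\rho\le2\pi_j$. Since $v_j/y_j\le3N/\mu$, the contribution is at most $C\Lambda\pi_j$. Otherwise let $k=v_j/\gamma_j<1$. The contribution is then at most

$$\rho\int_0^1\log(1+k/\omega)d\omega\le\rho k\big(1+\log(1+1/k)\big)\le2\pi_j\big(1+\log(\rho/\pi_j)\big)\le C\Lambda\pi_j+1.$$

Summing gives $b(y)-b(v)\le C\Lambda\nu$.

At the start of a phase, (B2) gives $\mathcal D_{B_0}(y,v^\circ)\le3N\log(1/\mu)$. Moreover $\partial_j^2b(v')\le1/(v'_jv^\circ_j)$. With $k_j=y_j/v^\circ_j$ and $\sum_jk_j\le3N$, we get $\mathcal D_b(y,v^\circ)\le\sum_j(k_j\log k_j-k_j+1)\le CN\Lambda$. ∎

### A.4 Proof of Lemma 4

Let $\tau'=(1+\eta)\tau$. We have $\Delta x^s=\Delta t_s\,v$. By (7), $\Delta x^s/2\le\Delta z^s\le\Delta x^s$. Using Lemma 2,

$$\Delta t_s\,v\circ(\mathbf 1+z^s/4+s\bar x/32)\le\Delta p^s\le2s\eta\tau v.$$

The gradient $g$ decreases along this increment. So (2) and Taylor's formula give

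$$\Delta\Phi(p^s)\ge\langle g,\Delta p^s\rangle-\tfrac12\Big(\sum_j\sqrt{g_j}\,\Delta p^s_j\Big)^2,\qquad g=g(p^s).$$

By Cauchy–Schwarz, $\tau^2(\sum_j\sqrt{g_j}v_j)^2\le\nu\tau\langle g,v\circ\bar x\rangle$. Substitute these bounds into

$$\Delta\Psi=\int_0^1(1+s\tau')\Delta\Phi(p^s)\,ds-\eta\bar a,$$

and use $(1+s\tau')\Delta t_s\ge s\eta\tau$ and $1+s\tau'\le2$. ∎

### A.5 Proof of Lemma 5

The map $Y$ is the gradient of a self-concordant function, with $Y(0)=0$ and $J(0)=I$. By (B1), $\|J-I\|\le4\alpha$, so $\|J\|\le2$ and $\|Y\|\le2\alpha$.

Let $v'$ be the new direction and $H'=\nabla^2B(v')$. Then $J=H^{1/2}H'^{-1}H^{1/2}$ and

$$\partial_eJ=-H^{1/2}H'^{-1}\,\nabla^3B(v')[H'^{-1}H^{1/2}e]\,H'^{-1}H^{1/2}.$$

Lemma 3 gives $\|\partial_eJ\|_F\le C\sqrt\Lambda$. Write $\operatorname{Lap}$ for the Laplacian. Since $\langle e,\operatorname{Lap}Y\rangle=\operatorname{tr}\partial_eJ$, we have $\|\operatorname{Lap}Y\|\le C\sqrt{N\Lambda}$.

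By conditioning on $\|\delta\|$, assume that $\delta$ is uniform on a sphere of radius $\alpha'\le\alpha$. The divergence theorem and the spherical Poincaré inequality give, for smooth $\psi$,

$$\mathbb E\psi-\psi(0)=\int_0^{\alpha'}\frac\varrho N\,\mathbb E_{\mathrm{ball}(\varrho)}[\operatorname{Lap}\psi]\,d\varrho,\qquad\operatorname{Var}\psi\le\frac{\alpha^2}{N-1}\mathbb E\|\nabla\psi\|^2.$$

For $\psi=\langle e,Y-\delta\rangle$, the mean has absolute value at most $C\alpha^2\sqrt{\Lambda/N}$, and the variance is at most $C\alpha^4/N$. This proves the first bound.

Since $\alpha^2\Lambda\le1$, it follows that $\mathbb EYY^\top\preceq C\alpha^2I/N$. Hence $\mathbb E\|ZY\|^2\le C\alpha^2\|Z\|_F^2/N$, on spheres and on balls.

Now take $\psi=Y^\top ZY$. Then $\nabla\psi=2JZY$ and $\operatorname{Lap}\psi=2\operatorname{tr}(ZJ^2)+2\langle ZY,\operatorname{Lap}Y\rangle$. The last term has expected absolute value at most $C\alpha\sqrt\Lambda\|Z\|_F\le C\|Z\|_F$. Also $\operatorname{Var}\psi\le C\alpha^4\|Z\|_F^2/N^2$. Conclude with $\mathbb E|\psi|\le|\mathbb E\psi|+\sqrt{\operatorname{Var}\psi}$. ∎

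### A.6 Proof of Lemma 6

Fix $s>0$. Write $p=p^s$ and $\mathsf d=\Delta p^s=h_s(\mathbf 1+z^s/4)\circ\Delta v$.

*Step 1: freezing the Poisson law.* We have $p_j\ge h_s(1+z^s_j/4)v_j$ and $h_s\le1/4$. Also $\sum_j(\Delta v_j/v_j)^2\le\|Y\|^2\le4\alpha^2$. Therefore

$$|\mathsf d_j|/p_j\le2\alpha,\qquad\sum_j\mathsf d_j^2/p_j\le4\alpha^2,\qquad\|\mathsf d\|^2\le4\alpha^2.$$

For $\omega\in[0,1]$, let $\mathsf L$ be the likelihood ratio of the Poisson law with means $p+\omega\mathsf d$ to the law with means $p$. Put $k=\lfloor1/(2\kappa)\rfloor$ and $\varrho_j=\omega\mathsf d_j/p_j$. Since $|k\varrho_j|\le1$,

$$\mathbb E\mathsf L^k=\exp\sum_jp_j\big((1+\varrho_j)^k-1-k\varrho_j\big)\le e^{4k^2\alpha^2}\le e.$$

Thus $\mathbb E[\mathsf L;\mathsf L>2]\le e2^{1-k}$. Always $|\mathsf d^\top A(S)\mathsf d|\le4NGR\alpha^2$. For small $c_1$, the event $\mathsf L>2$ therefore contributes at most $\lambda\alpha^2$ to the second derivative along $\mathsf d$. Taylor's formula gives

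$$\langle g(p),\mathsf d\rangle-\Delta\Phi(p)\le\mathbb E_{S_p}|\mathsf d^\top A(S_p)\mathsf d|+\lambda\alpha^2.\tag{8}$$

The law of $S_p$ in this bound does not depend on $\delta$.

*Step 2: a trace bound.* Fix $S$. Let $\mathsf D$ be diagonal with $\mathsf D_{jj}^2=\partial_j^2b(v)=\tau/(v_j\bar x_j)$, so that $\mathsf D^2\preceq H$. Define

$$\ell_j=\frac{h_s(1+z_j^s/4)}{\mathsf D_{jj}}\le\frac{2s}\rho\sqrt{\tau v_j\bar x_j},\qquad\hat A_{jj'}=\ell_j\ell_{j'}A_{jj'}(S).$$

Put $A_1=\operatorname{tr}\hat A$ and $A_2=\sum_{j,j'}\hat A_{jj'}$. Then $\mathsf d^\top A(S)\mathsf d=Y^\top ZY$, where $Z=H^{-1/2}\mathsf D\hat A\mathsf DH^{-1/2}$. By (2), $\|Z\|_F\le\|\hat A\|_F\le A_1$. Moreover,

$$\operatorname{tr}(ZJ^2)=\operatorname{tr}(\hat A\Pi),\qquad\Pi=\mathsf DH'^{-1}HH'^{-1}\mathsf D,\qquad0\preceq\Pi\preceq4I.$$

We claim that

$$|\operatorname{tr}(\hat A\Pi)|\le C\rho^2(A_1+\mu A_2).\tag{9}$$

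By the choice of $\rho$, one of three cases applies.

- *Case $\rho^4\ge1/\mu$.* The nonnegative symmetric matrix $(\Pi_{jj'}^2)$ has row sums at most $16$, hence norm at most $16$. By Cauchy–Schwarz and (2),
$$|\operatorname{tr}(\hat A\Pi)|^2\le A_2\sum_{j,j'}\sqrt{\hat A_{jj}\hat A_{j'j'}}\,\Pi_{jj'}^2\le16A_1A_2.$$
Now use $2\sqrt{A_1A_2}\le\mu^{-1/2}(A_1+\mu A_2)$.

- *Case $\rho^4\ge m$.* Let $H_0,H_0'$ be the diagonal Hessians of the separable part of $B$ at $v,v'$. Put $\Pi_0=\mathsf D^2H_0(H_0')^{-2}$. By (B1) and $\mathsf D^2\preceq H_0$, we have $0\preceq\Pi_0\preceq6I$. Both $H-H_0$ and $H'-H_0'$ are block diagonal, with blocks of rank at most $m$. So $\Pi-\Pi_0$ is block diagonal, with blocks of rank at most $3m$ and norm at most $6$. By (2), each principal block of $\hat A$ has Frobenius norm at most its trace. Hence $|\operatorname{tr}(\hat A\Pi)|\le6(1+\sqrt{3m})A_1$.

- *Coverage case.* Here $\hat A\succeq0$, so $|\operatorname{tr}(\hat A\Pi)|\le4A_1$.

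*Step 3: averaging.* The inequality $2\sqrt{v_j\bar x_jv_{j'}\bar x_{j'}}\le v_j\bar x_{j'}+v_{j'}\bar x_j$ gives

$$\rho^2\mathbb EA_1\le4s^2\tau\langle g(p^s),v\circ\bar x\rangle,\qquad\rho^2\mathbb EA_2\le4s^2\tau v^\top\bar A(p^s)\bar x.$$

Apply Lemma 5 and (9) to the nonnegative right side of (8). Multiply by $1+s\tau$ and integrate over $s$. By Lemma 2, the result is at most $C\alpha^2(\Gamma+\mu a+\lambda N)/N\le C\alpha^2\Sigma/N$. ∎

### A.7 Proof of Lemma 7

Condition on the state and on $\Sigma$. Put $Q=\sqrt{\|\chi\|^2+r^2}$ and $c_N=\mathbb E|\zeta|\ge c/\sqrt N$. By rotational invariance,

$$\mathbb E\big[\operatorname{sign}(\langle\chi,\xi\rangle+r\zeta)\,(\xi,\zeta)\big]=c_N(\chi,r)/Q.$$

Averaging over the sign of $\zeta$ turns this into

$$\mathbb E[\delta;\text{probe}]=\frac{\alpha c_N}Q\chi,\qquad\bar\eta:=\mathbb E[\eta;\text{advance}]=\frac{\lambda\alpha c_N}{\rho Q}.\tag{10}$$

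For every $\psi\ge0$ we have $\mathbb E[\psi(\delta);\text{probe}]\le2\mathbb E\psi(\alpha\xi)$. So Lemmas 5 and 6 bound the error terms of the actual probe.

*The divergence.* In a probe, the three-point identity gives

$$\Delta\mathcal D_B=-\langle H^{1/2}\delta,y-v\rangle+\mathcal D_B(v,v'),\qquad\mathcal D_B(v,v')\le\langle\delta,Y\rangle\le2\alpha^2.$$

In an advance, (4) shows that $\nabla^2b$ grows by a factor at most $1+\eta$ at every point. Hence $\Delta\mathcal D_B\le\eta\mathcal D_b(y,v)$. By (10) and Lemma 3,

$$\begin{aligned}-\lambda\mathbb E\Delta\mathcal D_B&\ge\bar\eta\big[\rho\langle q,y-v\rangle-\lambda\langle\nabla b(v),y-v\rangle-\lambda\mathcal D_b(y,v)\big]-2\lambda\alpha^2\\&\ge\bar\eta\,[\bar a-a-C\Lambda\lambda\nu]-2\alpha^2\Sigma/N.\end{aligned}$$

*Probes.* Lemma 3 gives $\|H^{-1/2}q-\chi\|^2\le\lambda^2N/\rho\le r^2$. Consequently $\|H^{-1/2}q\|\le2Q$ and $2\langle H^{-1/2}q,\chi\rangle\ge\|\chi\|^2-\lambda^2N/\rho$. Since $\langle q,\Delta v\rangle=\langle H^{-1/2}q,Y\rangle$, Lemmas 5 and 6 yield

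$$\mathbb E[\Delta\Psi;\text{probe}]\ge\frac{\alpha c_N}{2Q}\|\chi\|^2-\frac{\bar\eta\lambda N}2-C\alpha^2Q\sqrt{\frac\Lambda N}-\frac{C\alpha^2\Sigma}N.$$

*Advances.* We have $\mathbb E\eta^2\le\lambda\alpha^2/(\rho\Sigma N)$ and $\nu\Gamma\le\Sigma^2/\lambda$. Lemma 4 gives

$$\mathbb E[\Delta\Psi;\text{advance}]\ge\bar\eta(a-\bar a+\Gamma/32)-4\alpha^2\Sigma/N.$$

An advance also increases $\mu V\tau$ by at least $\mu\eta\bar a$. Since $\eta\rho\le1$, it increases $\Omega$ by at least $N\log(1+\eta)+\sum_j\log(1+\eta\pi_j)\ge\eta\nu/2$. A probe changes neither of these terms.

*Summing.* The terms in $\bar a$ cancel. For large $C_0$, the total coefficient of $\bar\eta$ is at least $\mu a+\Gamma/32+\lambda\nu\ge\Sigma/64$. Use the identities $\bar\eta\Sigma=\alpha c_Nr^2/Q$ and $\alpha\Sigma=\kappa\sqrt Nr$ to obtain

$$\mathbb E\Delta\mathcal L\ge\frac{\alpha c_NQ}{64}-C\kappa\sqrt\Lambda\,\frac{\alpha Q}{\sqrt N}\ge\frac{c\alpha r}{\sqrt N}=\frac{c\kappa\lambda}\rho,$$

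provided that $c_1$ is small. ∎

### A.8 Proof of Lemma 8

Consider one phase, conditionally on its starting data. Initially $\Psi\ge\Phi(p^0)-V-\mu V$ and $\mathcal D_B\le CN\Lambda$. The clock grows by a factor at most $1/\mu$. By Lemma 3, each $\bar z_j$ grows by a factor at most $3N/\mu$. So $\Omega$ grows by at most $CN\Lambda$.

Sum Lemma 7 up to the stopping time, which is at most $T$ and equals $T$ in a timeout. The final divergence is nonnegative. The final value of $\Psi$ equals $\mathbb E_s[e^{t_s}(\Phi(p^s)-V)]$. Therefore

$$\mathbb E[e^{t_s}(\Phi(p^s)-V)]\ge\Phi(p^0)-V+\frac{c\kappa\lambda T}\rho\Pr(\text{timeout})-2\mu V-C\lambda N\Lambda^2.$$

Let $\lambda_k$ and $\Xi_k$ be the values of $\lambda$ and $V+e^{-t}(\Phi(p)-V)$ after $k$ phases. Multiply the last inequality by $e^{-t}\in[1/e,1]$, and put $N_1=c\kappa T/(e\rho)$. This gives

$$\mathbb E[\Xi_{k+1}-\Xi_k]\ge N_1\mathbb E[\lambda_{k+1}-\lambda_k]-2\mu V-CN\Lambda^2\,\mathbb E\lambda_k.$$

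For large $C_1$ we have $N_1\ge CKN\Lambda^2+1$. For large $\Lambda_0$ we have $N_1\lambda_0\le\epsilon/4$. Since $\lambda_k\le\lambda_K$, summing over phases gives

$$\mathbb E\Xi_K\ge(1-e^{-\bar t}-2K\mu)V-\epsilon/4+\mathbb E\lambda_K.$$

The output satisfies $\Phi(p)\ge\Xi_K-tV$, where $t$ is the remaining time. If at least $K/2$ phases time out, then $\lambda_K\ge2^{K/2}\lambda_0\ge NGR\ge V$.

A phase that does not time out has $\mathbb E_st_s\ge\int_0^1\log(1+st/2)ds\ge t/5$. So $t(5/4)^{k'}$ is a supermartingale, where $k'$ counts such phases. It follows that $\mathbb E[t;\,k'\ge K/2]\le(4/5)^{K/2}\le\mu$.

Together, $\mathbb E[tV]\le\mathbb E\lambda_K+\mu V$. The lemma follows from $V=(1-\mu)f^*$ and $(2K+2)\mu\le\theta$. ∎

### A.9 Proof of Lemma 9 and Theorem 1

Let $\iota=\epsilon e^{-C\Lambda}$ with $C$ large. Call the algorithm's random string *stable* for $f$ if no decision of the exact run changes when the averages are perturbed by at most $\iota$.

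The random grid makes $\Sigma$ sensitive to such a perturbation with probability at most $C\iota/\lambda_0$. The variables $\langle\chi,\xi\rangle\pm r\zeta$ have densities at most $C\sqrt N/r\le C\sqrt N/\lambda_0$. A union bound over $KT$ iterations shows that the string is unstable with probability at most $\epsilon/(16NGR)$. Since $0\le\Phi\le NGR$, counting unstable runs as zero loses at most $\epsilon/16$.

*Estimating the averages.* Since $H\succeq I$, each required average has the form $\frac1n\sum_i\int_0^1\langle\mathsf c(s),\nabla\Phi_i(p^s)\rangle ds$. Here $\Phi_i$ is the Poisson extension of $f_i$, and $\mathsf c$ is public with $\|\mathsf c(s)\|_\infty\le4$.

Node $i$ samples $s$, a uniform element $j$, the set $S_{p^s}$, and the point in (6). One gradient call then gives an unbiased estimate of its term, with second moment at most $16N^2R^2(G^2+\sigma^2)$. The node averages $e^{\mathcal O(\Lambda)}$ samples, clips the result to $[-4NGR,4NGR]$, and rounds it to a multiple of $\iota/4$.

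By Chebyshev's inequality, all errors in the run are at most $\iota/2$, except with probability $\epsilon/(16NGR)$. The partial sums on the tree have $\mathcal O(\Lambda)$ bits. A negative estimate of $\Gamma+\mu a$ is replaced by zero. This keeps $\Sigma\ge\lambda\nu$, so Lemma 1 holds in every run.

*Removing shared randomness.* We use the argument of Newman (1991). The admissible functions have an $\iota/(16N)$-net in the supremum norm, consisting of $\exp(2^N\mathcal O(\Lambda))$ admissible functions. For each net function $f'$, consider the payoff $\Phi'(p)\mathbf 1[\text{stable}]$ of its exact run.

By Hoeffding's inequality and a union bound, there is a fixed list of $2^Ne^{\mathcal O(\Lambda)}$ strings on which the average of every such payoff is within $\epsilon/16$ of its mean. The root broadcasts a uniform index into this list, using $N+\mathcal O(\Lambda)$ bits.

For the net function $f'$ nearest to $f$, the required averages differ by at most $\iota/2$. So when the string is stable for $f'$ and the estimates are accurate, the actual run equals the exact run for $f'$. The values $f^*$ and $\Phi$ differ by at most $\iota$ between the two functions. The total additional loss is at most $\epsilon/4$.

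The traffic per link is $\mathcal O(KT\Lambda+N)=\mathcal O(\rho d\Lambda^7)$. This proves Lemma 9.

For Theorem 1, combine Lemmas 1 and 9 with $x_{\rm b}=0$ and $\bar t=1$. The projection loses at most $\epsilon/8$, and $\rho\le C\Lambda^{1/4}\min\{m,1/\theta\}^{1/4}$. ∎

### A.10 Proof of Theorem 2

Since $F(0)\ge0$, we may subtract it and assume $F(0)=0$. Write $W=F(x^*)$. Define

$$E_\gamma=F(\gamma x)-(1-e^{-\gamma/2})W,\qquad E=\max_\gamma E_\gamma\ge E_0=0.$$

Each $\gamma w+w^{(\gamma)}$ lies in $P$. Condition on the first stage. By Lemmas 1 and 9, candidate $\gamma$ has expected value at least

$$W-e^{\gamma/2-1}(W-F(\gamma x))-\theta W-\epsilon=(1-1/e)W+e^{\gamma/2-1}E_\gamma-\theta W-\epsilon.$$

Estimate the four values by sampling $F(x')=\int_0^1\langle\nabla F(\omega x'),x'\rangle d\omega$, each to expected absolute error $\epsilon/8$. This costs $\mathcal O(\Lambda)$ bits per link, and the selection loses at most $\epsilon$ in expectation. Hence

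$$\mathbb EF(\hat x)\ge(1-1/e)W+\mathbb E[E]/e-\theta W-2\epsilon.\tag{11}$$

If $\theta W\le\epsilon$, we are done. Otherwise the definition of $\theta$ gives

$$\theta lLR^2\le W/C_2.\tag{12}$$

For the first stage put $X=\Phi(p)-(1-e^{-1/2})W$. Then $\mathbb EX\ge-2\theta W$ and $E\ge E_1\ge X$. We claim that

$$X\ge-8\theta W\quad\Longrightarrow\quad E\ge8\theta W.$$

The claim implies $E\ge(X+8\theta W)/2$ in every outcome. Thus $\mathbb E[E]\ge3\theta W$, and (11) proves the value bound.

To prove the claim, let $\mathsf g=\nabla F(x)$ and $Z=\sum_j\mathsf g_{k(j)}u_jw_j^2$. Note that $2x\le\bar u$ and $\|x\|\le R$. Take $C_2$ large enough for the three cases below.

*Case 1: $Z\ge320\theta W$.* Lemma 1 and diminishing returns give $\Phi(p)\le F(x)-Z/20$. So $E_1\ge X+16\theta W\ge8\theta W$.

*Case 2: $\langle\mathsf g,x\rangle\le0.27W$.* Put $\varsigma=1000\theta$. Smoothness gives $F((1-\varsigma)x)\ge F(x)-0.27\varsigma W-\varsigma^2LR^2/2$. Also $e^{-(1-\varsigma)/2}\ge e^{-1/2}+0.3\varsigma$. By (12),

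$$E_{1-\varsigma}\ge-8\theta W+30\theta W-\varsigma^2LR^2/2\ge8\theta W.$$

*Case 3: neither condition holds.* Let $\omega=W/(100R^2)$ and $\mathcal J=\{j:\mathsf g_{k(j)}\ge\omega u_j\}$. Put $x'=\sum_{j\in\mathcal J}u_jw_je_{k(j)}\le x$. Since $w\in P/2$,

$$\langle\mathsf g,x-x'\rangle\le\omega\sum_ju_j^2w_j\le W/100.$$

Furthermore,

$$\|x'\|^2\le2l\sum_{j\in\mathcal J}u_j^2w_j^2\le2lZ/\omega\le64000\,l\theta R^2.$$

By (12), $L\|x'\|^2/2\le W/1000$. Therefore

$$F(2x)\ge F(x+x')\ge(0.393-8\theta+0.27-0.011)W.$$

This gives $E_2\ge(0.019-8\theta)W\ge8\theta W$, which proves the claim.

DeSP is run four times, each with $\rho=\tilde{\mathcal O}(\theta^{-1/4})=\tilde{\mathcal O}((LR^2/\epsilon)^{1/8})$. Lemma 9 gives the bit count. ∎

### A.11 Proof of Theorem 3

Assume $4\mid d$, ignoring up to three coordinates otherwise. Let $\mathcal C=\{x\in[0,1]^d:\sum_kx_k\le d/4\}$. Split the coordinates into groups of four, and let $I$ contain one independent uniform coordinate from each group. Set $F_1(x)=n\langle\mathbf 1_I,x\rangle$ and $F_i=0$ for $i>1$. Then $F(x^*)=d/4$.

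A fixed $x\in\mathcal C$ has $\mathbb EF(x)\le d/16$. Hoeffding's inequality gives $\Pr(F(x)\ge3d/32)\le e^{-d/128}$.

Suppose that a node $i>1$ receives at most $b_i$ bits. Once all random coins are fixed, it has at most $2^{b_i+1}$ possible outputs. The expected value of its output is therefore at most

$$\frac{3d}{32}+\frac d4\,2^{b_i+1}e^{-d/128}.$$

This must be at least $d/8$, which forces $b_i=\Omega(d)$. ∎
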